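\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\s}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Block rectangularity and strong duality of distributionally robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
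This paper determines when the static formulation of a finite horizon distributionally robust MDP has no duality gap. Two states of a stage are put in the same block if nature cannot change the ratio of their probabilities. For convex ambiguity sets, strong duality holds for every cost function if and only if each set is a product over the blocks. Sufficiency needs no further assumption and comes with dynamic equations. Necessity assumes that there are two actions at each state and that nature cannot change which states a policy visits. The result extends the duality theorem of Li and Shapiro to models whose static and game values differ, and supplies a converse.
\end{abstract}

{\bf Keywords:} Markov Decision Process, distributional robustness, static formulation, strong duality, rectangularity

\section{Introduction}

Let a Markov Decision Process (MDP) have finite, disjoint state spaces $\s_1=\{s_1\},\s_2,\dots,\s_{T+1}$, finite nonempty action sets $\A(s)$, and costs $c_t(s,a,s')$, $t=1,\dots,T$. A terminal cost can be included in $c_T$. The kernel $P_t$ of stage $t$ belongs to a nonempty closed ambiguity set $\PP_t$. For $\pi$ in the set $\Pi$ of randomized Markovian policies and $P\in\PP:=\PP_1\times\dots\times\PP_T$, put
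\[
f(\pi,P):=\mathbb E^{\pi,P}\Big[\sum_{t=1}^Tc_t(s_t,a_t,s_{t+1})\Big].
\]
The \emph{static formulation} and its dual have the values
\begin{equation}\label{static}
\overline v:=\min_{\pi\in\Pi}\max_{P\in\PP}f(\pi,P),\qquad
\underline v:=\max_{P\in\PP}\min_{\pi\in\Pi}f(\pi,P).
\end{equation}
Always $\underline v\le\overline v$. Equality, called strong duality, holds iff $f$ has a saddle point. We ask which ambiguity sets give strong duality for every cost function.

Duality is known for $(\mathrm s,\mathrm a)$-rectangular sets \cite{iyengar,nilim}, for convex $\mathrm s$-rectangular sets \cite{wkr}, and for $\mathrm r$-rectangular sets if the costs do not depend on the next state \cite{goyal}. Li and Shapiro \cite{ls} unify these cases through the \emph{game formulation}, in which nature picks the kernel after seeing the current state. They show that if the one-stage games have saddle points with a kernel common to all states, then the primal and dual values of both formulations coincide \cite[Theorem 3.3]{ls}. This condition is only sufficient, and it cannot hold when the static and game values differ.

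The closest converse results concern other properties, in the discounted setting. For convex compact sets, Grand-Cl\'ement, Si and Wang \cite{gsw} show that state-wise dynamic programming evaluates all policies, for all rewards and initial distributions, only under $\mathrm s$-rectangularity. Benyamine et al.\ \cite{ben} reach the same conclusion from the existence, for all rewards, of a policy that is optimal for all initial distributions at once. They ask what happens when the policy may depend on the initial distribution. In another direction, P.~Li and Zhou \cite{lz} obtain duality for non-rectangular sets by letting nature randomize and the controller use the history. None of these results decides when the two values in \eqref{static}, with their single initial state, agree.

We show that the right condition is a product structure over certain blocks of states. It is strictly weaker than $\mathrm s$-rectangularity, because the transitions within a block may be coupled arbitrarily. Our converse is proved inside the given model: the states, actions, horizon and ambiguity sets stay fixed, and only the costs are chosen.

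Section \ref{sec-blocks} introduces the blocks and their dynamic equations, and proves sufficiency. Section \ref{sec-dual} contains the main result, Theorem \ref{th-main}, and the proof of necessity. Section \ref{sec-game} returns to the game formulation and shows that the hypothesis of Li and Shapiro is necessary when the blocks are singletons.

We use the following conventions. A pair $(s,a)$ is a \emph{row}. A \emph{row function} $g_{sa}(Q)$ is an affine function of the probability vector $Q(\cdot|s,a)$, where $Q$ is a kernel. Every row function equals $\sum_{s'}Q(s'|s,a)c_t(s,a,s')$ for some $c_t(s,a,\cdot)$, so we may specify costs by row functions. Costs that are not specified are zero. The letter $d$ denotes a non-randomized policy. The law of the process is affine in each $P_t$. Its law under $\pi$ is an average of its laws under the policies $d$, with weights $\prod_s\pi(d(s)|s)$ that do not depend on $P$.

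We also use three facts from \cite[Sections 18 and 25]{rock}.
\begin{itemize}
\item[(C1)] A compact convex set is the closed convex hull of its exposed points.
\item[(C2)] Almost every linear function has a unique maximizer on a given compact convex set.
\item[(C3)] A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the boundary points where the normal cone is a single ray.
\end{itemize}

\section{Block rectangular ambiguity sets}\label{sec-blocks}

\subsection{Blocks of states}

Let $\mu^{\pi,P}(s)$ be the probability of visiting $s$. Fix kernels $\bar P_t$ in the relative interiors of the sets $\conv\PP_t$, and write $\nu^\pi:=\mu^{\pi,\bar P}$. Then $\nu^\pi(s)=0$ implies $\mu^{\pi,P}(s)=0$ for all $P\in\PP$. We delete the states that are never visited. Thus $\nu^\pi>0$ whenever $\pi$ is \emph{positive}, that is, gives positive probability to every action.

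\begin{definition}\label{def-block}
States $s,s'\in\s_t$ are equivalent if for every positive policy $\pi$ there is $\rho>0$ such that
\[
\mu^{\pi,P}(s)=\rho\,\mu^{\pi,P}(s')\quad\text{for all }P\in\PP .
\]
The equivalence classes are the \emph{blocks} of stage $t$. A set of kernels is a \emph{product} over a partition of $\s_t$ if it equals the Cartesian product of its projections on the rows of the cells. It is \emph{block rectangular} if it is a product over the blocks.
\end{definition}

An $\mathrm s$-rectangular set is a product over the singletons, so it is block rectangular. The blocks of stage $t$ depend only on the earlier stages. They do not change when the ambiguity sets are replaced by their convex hulls.

For $s,s'$ in one block we have $\mu^{\pi,P}(s)\nu^\pi(s')=\mu^{\pi,P}(s')\nu^\pi(s)$ for positive $\pi$, and by continuity for all $\pi$. Hence for every $\pi\in\Pi$, $P\in\PP$ and block $B$ there is a number $L_B(\pi,P)\ge0$ with
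\begin{equation}\label{factor}
\mu^{\pi,P}(s)=L_B(\pi,P)\,\nu^\pi(s),\qquad s\in B .
\end{equation}

\begin{example}\label{ex-noise}
For $t\ge2$ let the state be $(z,\xi)$, where $\xi$ is drawn uniformly from $\{1,\dots,n\}$, independently of everything else. States with the same $z$ are equivalent. So the ambiguous laws of the next $z$ may be coupled in any way across $\xi$ and the actions, provided that they vary independently for different $z$.

For instance, let $z\in\{0,1\}$. At stages $2,\dots,T$ let the next $z$ equal $1$ with probability $p_{z\xi}$, subject to $\sum_\xi p_{z\xi}\le1$ for each $z$, and let the cost be the next $z$. The static value is $(T-1)/n$, while the game value is $T-1$. \hfill$\square$
\end{example}

\begin{example}
Take a control system $x_{t+1}=F_t(x_t,a_t,\xi_t)$ with state $(\xi_1,\dots,\xi_{t-1},x_t)$. For each node $(\xi_1,\dots,\xi_{t-1})$ separately, nature picks a law of $\xi_t$ from a given set. This law is common to all $x_t$ and $a_t$, so the ambiguity set is in general not $\mathrm s$-rectangular. The conditional law of $x_t$ given the node depends on $\pi$ alone. Hence the blocks are unions of nodes and the set is block rectangular. Definition \ref{def-block} thus covers rectangularity on scenario trees (cf.\ \cite{shapiro}) as well. \hfill$\square$
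\end{example}

\subsection{Dynamic equations of the static formulation}

For $s\in\s_t$ put $H(s,a,Q,v):=\sum_{s'}Q(s'|s,a)[c_t(s,a,s')+v(s')]$. We say that $(\pi^*,P^*)\in\Pi\times\PP$ solves the \emph{block equations} if, with $V_{T+1}=0$, for all $t\le T$, all $s\in\s_t$ and all blocks $B\subseteq\s_t$,
\begin{align}
V_t(s)&=\min_{a}H(s,a,P_t^*,V_{t+1})=\sum_a\pi^*(a|s)H(s,a,P_t^*,V_{t+1}),\label{dp1}\\
P_t^*&\in\argmax_{Q\in\PP_t}\ \sum_{s\in B}\nu^{\pi^*}(s)\sum_a\pi^*(a|s)H(s,a,Q,V_{t+1}).\label{dp2}
\end{align}
Thus each block carries one min-max problem, and these problems have saddle points with a common kernel. If the ratios of $\nu^\pi$ within the blocks do not depend on $\pi$, one can use these fixed ratios as weights and proceed backward in time. In general the weights are determined by the earlier decisions.

\begin{theorem}\label{th-suff}
{\rm (i)} Every solution of the block equations is a saddle point of $f$, and then $\underline v=\overline v=V_1(s_1)$.

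{\rm (ii)} If all sets $\PP_t$ are convex and block rectangular, then the block equations have a solution for every cost function.
\end{theorem}

\begin{proof}
(i) By \eqref{dp1}, the policy $\pi^*$ is optimal for the MDP with kernels $P^*$, and $f(\pi^*,P^*)=V_1(s_1)$. For any $P\in\PP$, the usual telescoping identity gives
\[
f(\pi^*,P)-V_1(s_1)=\sum_{t=1}^T\sum_{s\in\s_t}\mu^{\pi^*,P}(s)\Big[\sum_a\pi^*(a|s)H(s,a,P_t,V_{t+1})-V_t(s)\Big].
\]
By \eqref{factor}--\eqref{dp2}, the sum over each block is nonpositive.

(ii) Let $V^{\pi,P}$ be the cost-to-go function of $(\pi,P)$. Associate with $(\pi,P)$ the set of pairs $(\pi',P')$ such that $\pi'(\cdot|s)$ is supported on the minimizers of $H(s,\cdot,P_t,V^{\pi,P}_{t+1})$, and $P_t'$ maximizes
\[
\sum_{s\in\s_t}\nu^\pi(s)\sum_a\pi(a|s)H(s,a,Q,V^{\pi,P}_{t+1})
\]
over $Q\in\PP_t$, for all $t$ and $s\in\s_t$. This correspondence on $\Pi\times\PP$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\pi^*,P^*)$, which satisfies \eqref{dp1}. The kernel $P_t^*$ maximizes the sum of the objectives in \eqref{dp2}. Since $\PP_t$ is a product over the blocks, it maximizes each of them.
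\end{proof}

\begin{remark}\label{rem-ls}
The primal value of the game formulation is $W_1(s_1)$, where $W_{T+1}=0$ and
\begin{equation}\label{game}
W_t(s)=\min_{\pi(\cdot|s)}\max_{Q\in\PP_t}\sum_a\pi(a|s)H(s,a,Q,W_{t+1});
\end{equation}
see \cite[Proposition 2.2]{ls}. The hypothesis of \cite[Theorem 3.3]{ls} is that, at each stage, the problems \eqref{game} have saddle points with one kernel $P_t^*$ for all $s$. Multiplying by $\nu^{\pi^*}(s)$ and summing over a block then gives a solution of the block equations with $V=W$. So part (i) contains the static duality statement of that theorem, for each fixed cost and without convexity. Example \ref{ex-noise} shows that the extension is strict. \hfill$\square$
\end{remark}

\section{Duality of the static formulation}\label{sec-dual}

For the converse we need the following condition.

\begin{assumption}\label{ass}
{\rm (a)} For every $\pi\in\Pi$ and $t\le T$, the set $\{s\in\s_t:\mu^{\pi,P}(s)>0\}$ is the same for all $P\in\PP$.
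{\rm (b)} Every state of stages $2,\dots,T$ has at least two actions.
\end{assumption}

Part (a) holds, for example, if the kernels of each $\PP_t$ have a common support, which may be sparse. Under (a) we can say that a policy \emph{reaches} a state without naming $P$. Positive policies reach all states.

\begin{theorem}\label{th-main}
Let Assumption {\rm\ref{ass}} hold, and consider the following statements.
\begin{itemize}
\item[{\rm (i)}] Strong duality holds in \eqref{static} for every cost function.
\item[{\rm (ii)}] The block equations have a solution for every cost function.
\item[{\rm (iii)}] The set $\conv\PP_t$ is block rectangular for every $t$.
\end{itemize}
Then {\rm (i)} and {\rm (ii)} are equivalent and imply {\rm (iii)}. If the sets $\PP_t$ are convex, all three are equivalent.
\end{theorem}

The next example shows the mechanism.

\begin{example}\label{ex-gap}
Let $T=2$. The only action at $s_1$ leads to $s_A$ with probability $p$ and to $s_B$ otherwise. At stage $2$ all rows lead to state $1$ with a common probability $\theta\in[0,1]$, and to state $0$ otherwise. The controller can pass at no cost, or bet. A bet at $s_A$ costs $1$ if the next state is $1$, and $-2$ otherwise. At $s_B$ these costs are reversed.

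If $p\in(0,1)$ is known, then $\{s_A,s_B\}$ is a block and there is no gap for any cost. Now let $p$ range over $[1/3,2/3]$, so that the block splits. Then
\[
\underline v=\max_{p,\theta}\big\{p\min(3\theta-2,0)+(1-p)\min(1-3\theta,0)\big\}=-1/3 .
\]
Against betting probabilities $x_A,x_B$, the choices $(p,\theta)=(2/3,1)$ and $(1/3,0)$ give the costs $\pm\frac23(x_A-x_B)$. Hence $\overline v=0$.

Finally, let $p$ range over $[0,1]$. Nature can now select the state, and by the minimax theorem at that state both values equal $W_1(s_1)$ for every cost. So Assumption \ref{ass}(a) cannot be dropped. Nor can (b), since a model without decisions has no gap. \hfill$\square$
\end{example}

In Sections \ref{sub-one}--\ref{sub-rand}, Assumption \ref{ass} holds, all ambiguity sets are convex, and $t$ is a stage at which $\PP_t$ is not block rectangular. Necessarily $t\ge2$. We construct costs with $\underline v<\overline v$.

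\subsection{Two properties of non-rectangular sets}\label{sub-one}

\begin{lemma}\label{lem-normal}
There are a set $I$ of rows of stage $t$, whose states do not all lie in one block, and row functions $k_i$, $i\in I$, such that for $x\in\mathbb R_+^I$,
\begin{equation}\label{normal}
\sum_{i\in I}x_ik_i(Q)\le0\ \text{ for all }Q\in\PP_t\quad\Longleftrightarrow\quad\text{all $x_i$ are equal}.
\end{equation}
Let $J$ be the set of states of these rows. Then $\PP_t$ is not a product over any partition that separates two states of $J$.
\end{lemma}

\begin{proof}
Take $\hat Q\notin\PP_t$ in the product of the projections of $\PP_t$ on the blocks. By separation there is a vector $z=(z_i)$ of row functions with $\sum_iz_i(\hat Q)>\max_{Q\in\PP_t}\sum_iz_i(Q)$. The set
\[
K:=\{u:u\le z(Q)\text{ for some }Q\in\PP_t\}
\]
is closed and convex, has nonempty interior, and does not contain $z(\hat Q)$. By (C3) there is $u^0\in K$ whose normal cone is spanned by a single vector $n$, with $n^\top z(\hat Q)>n^\top u^0$. Since $K$ is closed downward, $n\ge0$. Its support $I$ is not within one block, because on any one block $\hat Q$ agrees with an element of $\PP_t$.

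Put $k_i:=n_i(z_i-u_i^0)$. The left side of \eqref{normal} says that $(x_in_i)$, extended by zeros, is normal to $K$ at $u^0$. This proves \eqref{normal}.

If a partition separates two states of $J$, then by \eqref{normal} the sum of the $k_i$ over any cell that meets $J$ has a positive maximum. On a product these maxima are attained together, contradicting $\sum_{i\in I}k_i\le0$.
\end{proof}

The second lemma produces a gap at a single stage, when nature also chooses the weights of the states.

\begin{lemma}\label{lem-stage}
Let $M\subset(0,\infty)^{\s_t}$ be nonempty and compact. Put $s,s'$ in the same class if $\alpha_s/\alpha_{s'}$ is constant over $\alpha\in M$, and suppose that $\PP_t$ is not a product over the classes. Then there are row functions $g_{sa}$, points $\alpha^\pm\in M$, kernels $Q^\pm\in\PP_t$, and numbers $q^\pm>0$ with $q^++q^-=1$, such that
\begin{align}
\sum_{s\in\s_t}\alpha_s\min_ag_{sa}(Q)&<0&&\text{for all }\alpha\in M,\ Q\in\PP_t,\label{neg}\\
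q^+\alpha_s^+g_{sa}(Q^+)+q^-\alpha_s^-g_{sa}(Q^-)&=0&&\text{for all rows }(s,a)\text{ of stage }t.\label{fair}
\end{align}
\end{lemma}

\begin{proof}
Dividing the coordinates by those of a fixed element of $M$ only rescales the functions $g_{sa}$. So we may assume that each $\alpha\in M$ has a constant value $\alpha_E$ on each class $E$.

\emph{Step 1: reduction to two classes.} By (C1), there is a kernel $e\notin\PP_t$ whose restriction to each class is an exposed point of the corresponding projection of $\PP_t$. Take a minimal family of classes such that no element of $\PP_t$ agrees with $e$ on all of them. It has at least two members; call two of them $E$ and $F$. Let $\PP_t'$ be the set of kernels in $\PP_t$ that agree with $e$ on the other members. This set is compact and convex. It contains a kernel agreeing with $e$ on $E$, and one agreeing with $e$ on $F$, but none doing both.

For affine functions $X$ of the rows of $E$ and $Y$ of the rows of $F$, put
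\[
h(X,Y):=\max_{Q\in\PP'_t}\,[X(Q)+Y(Q)].
\]
If $X$ and $Y$ expose the two restrictions of $e$, then $h(X,Y)<h(X,0)+h(0,Y)$.

\emph{Step 2: two tied kernels.} Let $\rho^-<\rho^+$ be the extreme values of $\alpha_F/\alpha_E$ on $M$, attained at $\alpha^-$ and $\alpha^+$. For some $X,Y$ the convex function $\rho\mapsto h(X,\rho Y)$ is not affine on $[\rho^-,\rho^+]$. Otherwise, rescaling $Y$ would show that it is always affine on every interval $[\lambda\rho^-,\lambda\rho^+]$, $\lambda>0$, and hence on $(0,\infty)$. Letting $\rho\to0$ and $\rho\to\infty$ would give $h(X,Y)=h(X,0)+h(0,Y)$, contrary to Step 1.

Being non-affine is an open condition on $(X,Y)$. By (C2) we may therefore assume that the maximizers $Q^\pm\in\PP'_t$ of $X+\rho^\pm Y$ are unique on the rows of $E\cup F$. Add constants to $X$ and $Y$ so that $h(X,\rho^\pm Y)=0$. By convexity, $h(X,\rho Y)<0$ for $\rho^-<\rho<\rho^+$. It follows that $Y(Q^+)>0>Y(Q^-)$. Choose $q^\pm$ so that
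\[
q^+\alpha_F^+Y(Q^+)+q^-\alpha_F^-Y(Q^-)=0 .
\]
Since $\alpha_E^\pm X(Q^\pm)=-\alpha_F^\pm Y(Q^\pm)$, the same equation holds with $(E,X)$ in place of $(F,Y)$.

Let $\tilde Q$ be the kernel whose rows at $s$ are the averages of those of $Q^\pm$ with weights proportional to $q^\pm\alpha_s^\pm$. Then $X(\tilde Q)=Y(\tilde Q)=0$. So $X$ and $Y$ are sums of row functions $u_{sa}$ that vanish at $\tilde Q$. These functions satisfy \eqref{fair}.

\emph{Step 3: costs on $E\cup F$.} As $Y(Q^+)>0$, the vector $(u_{\hat sa}(Q^+))_a$ is nonzero for some $\hat s\in F$. By \eqref{fair}, the vector $(u_{\hat sa}(Q^-))_a$ is a negative multiple of it. Choose positive probability vectors $\sigma_s$ on $\A(s)$, with $\sigma_{\hat s}$ not parallel to these vectors. This is possible by Assumption \ref{ass}(b). Put $g_{sa}:=u_{sa}/\sigma_s(a)$. Then \eqref{fair} persists, and
\[
\min_ag_{sa}(Q)\le\sum_au_{sa}(Q),
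\]
with strict inequality for $s=\hat s$ and $Q=Q^\pm$.

Let $G(\alpha,Q)$ be the part of the sum in \eqref{neg} over $E\cup F$. For $Q\in\PP_t'$ we have $G(\alpha,Q)\le\alpha_EX(Q)+\alpha_FY(Q)\le0$. The second inequality is strict unless $Q$ agrees with $Q^+$ or $Q^-$ on $E\cup F$, and in that case the first is strict. Thus $G<0$ on $M\times\PP_t'$.

\emph{Step 4: the other classes.} For each other member of the minimal family, take an affine function of its rows that is nonpositive on $\PP_t$ and vanishes there exactly when these rows agree with $e$. Write it as a sum of row functions $u_{sa}$ vanishing at $e$, and put $g_{sa}:=\lambda|\A(s)|u_{sa}$. On the remaining classes put $g_{sa}:=0$. Then \eqref{fair} holds at all rows.

The sum in \eqref{neg} is at most $G+\lambda N$, where $N(\alpha,Q)$ is continuous, nonpositive, and zero only for $Q\in\PP_t'$. On the compact set where $G\ge0$, the function $N$ is bounded away from zero. Hence \eqref{neg} holds for large $\lambda$.
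\end{proof}

The controller's earlier decisions also affect the weights of the states, so Lemma \ref{lem-stage} does not yet give a gap in \eqref{static}. We distinguish two cases, according to what nature can do against non-randomized policies.

\subsection{Ratios that vary under a non-randomized policy}

\begin{proposition}\label{pr-one}
Suppose that some non-randomized policy $d$ reaches two states of $J$ whose probabilities have a ratio that depends on $P$. Then $\underline v<\overline v$ for some cost function.
\end{proposition}

The coupling in $\PP_t$ may involve states that $d$ does not reach. We reach them by perturbing $d$ with probabilities of different orders, in the manner of Selten's trembles \cite{selten}.

Call a row $(z,a)$ of a stage before $t$ a \emph{deviation} if $a\ne d(z)$. Give the deviations distinct weights $w(z,a)\in\{1,2,4,\dots\}$, such that deviations of earlier stages are heavier. A \emph{path} is a sequence $(s_1,a_1,\dots,s_\tau)$ with $\tau\le t$. Its weight is the sum of the weights of its deviations, and this sum determines the set of deviations. It is a \emph{$P$-path} if the product of its transition probabilities under $P$ is positive.

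Let $m(z)$ be the least weight of a $P$-path to $z$. This number does not depend on $P$. Indeed, consider the policy that takes the deviations of a given $P$-path to $z$ and follows $d$ elsewhere. It reaches $z$ under every $P'$, and it uses no other deviations.

Let $\alpha_z(P)$ be the sum, over paths to $z$ of weight $m(z)$, of the products of their transition probabilities. This is a positive continuous function of the kernels preceding $z$. If $d$ reaches $z$, then $m(z)=0$ and $\alpha_z(P)=\mu^{d,P}(z)$.

For a non-randomized policy $d'$, let $\ell(d')$ be the largest value of $m(z)+w(z,a)$ over the deviations that $d'$ takes with positive probability. Put $\ell(d')=0$ if there are none.

\begin{lemma}\label{lem-path}
If $d'$ reaches $s\in\s_t$ and $\ell(d')\le m(s)$, then $\mu^{d',P}(s)=\alpha_s(P)$ for all $P\in\PP$.
\end{lemma}

\begin{proof}
Fix $P$; all paths below are $P$-paths. Let $R$ be the set of deviations of the lightest paths to $s$, and let $w_{<\tau}$ be the total weight of its elements before stage $\tau$.

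Suppose that a path to $s$ has the same deviations as $R$ before stage $\tau$, and visits $z$ at stage $\tau$. Then
\begin{equation}\label{prefix}
m(z)=w_{<\tau}.
\end{equation}
Indeed, a lighter path to $z$ would save at least the smallest weight of the stages before $\tau$, which exceeds the sum of all weights from stage $\tau$ on. Joining it to the rest of the given path would produce a path to $s$ of weight less than $w_{<\tau}\le m(s)$.

We first show that every path to $s$ followed by $d'$ is lightest. If one is not, the heaviest deviation in which it differs from $R$ lies on this path. Call it $(z,a)$ and let $\tau$ be its stage. The path has the same deviations as $R$ before $\tau$. All elements of $R$ from stage $\tau$ on are lighter than $(z,a)$, so their total weight is less than $w(z,a)$. By \eqref{prefix}, $m(z)+w(z,a)>m(s)$, which contradicts $\ell(d')\le m(s)$. In particular, since $d'$ reaches $s$, it takes every deviation in $R$.

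Conversely, suppose that $d'$ does not follow some lightest path to $s$, and let $z$ be the first state where they differ. The action of the path at $z$ is not a deviation, because $d'$ takes all those in $R$. Hence $R$ has no element at this stage, and $(z,d'(z))$ is a deviation taken with positive probability. Again \eqref{prefix} gives $m(z)+w(z,d'(z))>m(s)$, a contradiction. So $d'$ follows exactly the lightest paths to $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr-one}]
Let $M:=\{(\alpha_s(P))_{s\in\s_t}:P\in\PP\}$. Its classes separate two states of $J$. By Lemma \ref{lem-normal} we can apply Lemma \ref{lem-stage}. For $\eta,\varepsilon>0$, assign the cost
\[
\varepsilon^{-m(s)}g_{sa}\ \text{ to each row $(s,a)$ of stage $t$},\qquad
\eta\,\varepsilon^{-m(z)-w(z,a)}\ \text{ to each deviation $(z,a)$}.
\]

\emph{The dual value is negative.} Given $P$, let the controller take each deviation $(z,a)$ with probability $\varepsilon^{w(z,a)}$, follow $d$ otherwise, and minimize $g_{sa}(P_t)$ at stage $t$. The probability of a state $z$ of stages $1,\dots,t$, divided by $\varepsilon^{m(z)}$, tends to $\alpha_z(P)$ uniformly in $P$ as $\varepsilon\to0$. So the expected cost tends uniformly to
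\[
\sum_{s\in\s_t}\alpha_s(P)\min_ag_{sa}(P_t)+\eta\sum_{\text{deviations }(z,a)}\alpha_z(P).
\]
By \eqref{neg} and compactness, we can fix $\eta$ so that the maximum of this expression is negative. Then $\underline v<0$ for small $\varepsilon$.

\emph{The primal value is nonnegative.} Choose $P^\pm\in\PP$ with $\alpha_s(P^\pm)=\alpha_s^\pm$ on $\s_t$ and $P_t^\pm=Q^\pm$. Every policy is an average of non-randomized ones, so
\[
\overline v\ge\min_{d'}\,\big[q^+f(d',P^+)+q^-f(d',P^-)\big].
\]
Fix $d'$ and write $\ell=\ell(d')$. By Lemma \ref{lem-path} and \eqref{fair}, each state $s\in\s_t$ with $m(s)\ge\ell$ contributes zero to the bracket. If $\ell=0$, the bracket is therefore zero. If $\ell>0$, the other states of $\s_t$ contribute $O(\varepsilon^{1-\ell})$, while the deviations contribute at least a positive constant times $\varepsilon^{-\ell}$. There are finitely many $d'$, so $\overline v\ge0$ for small $\varepsilon$.
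\end{proof}

\subsection{Ratios that vary only under randomization}\label{sub-rand}

The remaining case does occur. For instance, one action may lead to one state of $J$ with an ambiguous probability, while a second action leads surely to another state of $J$.

\begin{proposition}\label{pr-two}
If no policy $d$ satisfies the hypothesis of Proposition {\rm\ref{pr-one}}, then again $\underline v<\overline v$ for some cost function.
\end{proposition}

\begin{proof}
Let $r_d$ be the restriction of $\nu^d$ to $J$. For every $d$ there is now a positive continuous function $L_d$ of $P_1,\dots,P_{t-1}$ such that
\begin{equation}\label{rankone}
\mu^{d,P}(s)=L_d(P)\,r_d(s),\qquad s\in J .
\end{equation}

\emph{Step 1: two adjacent policies.} Since $J$ meets two blocks, there are $s,s'\in J$ and $P,P'\in\PP$ for which
\[
D(\pi):=\begin{pmatrix}\mu^{\pi,P}(s)&\mu^{\pi,P}(s')\\ \mu^{\pi,P'}(s)&\mu^{\pi,P'}(s')\end{pmatrix}
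\]
is nonsingular for some $\pi$. Choose such a $\pi$ that randomizes at as few states as possible. By \eqref{rankone} it randomizes somewhere, and by minimality only before stage $t$. Let $y$ be a state of the latest stage among those where it randomizes.

Put $p_a:=\pi(a|y)$, and let $D_a$ be the matrix obtained when $\pi$ is changed to play $a$ at $y$. Then $D(\pi)=\sum_ap_aD_a$, and $\det D_a=0$ by minimality. The determinant is a quadratic form on $2\times2$ matrices, so
\[
0\ne\det D(\pi)=\sum_ap_a\det D_a-\frac12\sum_{a,b}p_ap_b\det(D_a-D_b).
\]
Hence $D_a-D_b$ is nonsingular for some $a,b$.

Let $\Delta(P)\in\mathbb R^J$ be the difference between the laws of $s_t$, restricted to $J$, when the process starts from $(y,a)$ and from $(y,b)$ and continues with $\pi$. The rows of $D_a-D_b$ are multiples of the restrictions of $\Delta(P)$ and $\Delta(P')$ to $\{s,s'\}$. So these two vectors are linearly independent.

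Take non-randomized policies $d_0,d_1$ that reach $y$, play $a$ and $b$ there respectively, coincide elsewhere, and agree with $\pi$ at the stages strictly between that of $y$ and $t$. At each $s\in J$ let them play an action whose row belongs to $I$. With $L_j:=L_{d_j}$ and $r_j:=r_{d_j}$,
\[
L_0(P)r_0-L_1(P)r_1=\mu^{d_0,P}(y)\Delta(P),
\]
and the same holds for $P'$. Therefore $r_0,r_1$ are linearly independent and $L_0/L_1$ is not constant.

\emph{Step 2: the costs.} Put
\[
I_\on:=\{(s,d_0(s)):s\in J,\ r_0(s)+r_1(s)>0\},\qquad I_\off:=I\setminus I_\on .
\]
Let $\bar x_i>0$ be the probability of row $i$ under $\bar P$ and the uniform policy. The cost is the sum of three parts:
\begin{itemize}
\item $k_i/(r_0(s)+r_1(s))$ at each row $i=(s,a)\in I_\on$;
\item $\lambda k_i/\bar x_i$ at each row $i\in I_\off$;
\item a constant $\kappa$ at each row $(z,a)$, of any stage, with $a\notin\{d_0(z),d_1(z)\}$.
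\end{itemize}
Here $\kappa,\lambda>0$. The policies $d_0,d_1$ incur only the first part.

\emph{Step 3: a lower bound on the primal value.} Let $\PP_t'$ be the set of $Q\in\PP_t$ with $k_i(Q)\ge0$ for all $i\in I_\off$. We claim that for every nonconstant $x\in\mathbb R_+^{I_\on}$,
\begin{equation}\label{exploit}
\sum_{i\in I_\on}x_ik_i(Q)>0\quad\text{for some }Q\in\PP_t'.
\end{equation}
Otherwise the minimum of this sum and of the functions $k_i$, $i\in I_\off$, is nonpositive on $\PP_t$. By the minimax theorem, some convex combination of these functions is nonpositive on $\PP_t$. Its vector of coefficients in $\mathbb R_+^I$ is nonzero, so by \eqref{normal} it is a positive constant. Then $x$ is constant, a contradiction. As $|I_\on|\ge2$, the claim also shows that $\PP_t'$ is nonempty.

Restrict nature to $P_t\in\PP_t'$ and drop the second part of the cost, which is then nonnegative. The resulting worst-case cost $\varphi_\kappa(\pi)$ is a lower bound on $\max_Pf(\pi,P)$. It is continuous in $\pi$, nondecreasing in $\kappa$, and independent of $\lambda$.

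If $\pi$ incurs the third part with positive probability under some admitted $P$, then $\varphi_\kappa(\pi)>0$ for large $\kappa$. If not, then under all admitted $P$ it acts as a mixture of $d_0$ and $d_1$ with fixed weights $1-\theta$ and $\theta$. Its cost is $\sum_{i\in I_\on}x_ik_i(P_t)$, where for $i=(s,a)$,
\[
x_i=\frac{(1-\theta)L_0(P)r_0(s)+\theta L_1(P)r_1(s)}{r_0(s)+r_1(s)} .
\]
This vector is constant only if $(1-\theta)L_0(P)=\theta L_1(P)$. By Step 1, nature can choose $P_1,\dots,P_{t-1}$ so that this equation fails. Then \eqref{exploit} gives $\varphi_\kappa(\pi)>0$.

The open sets $\{\pi:\varphi_\kappa(\pi)>0\}$ thus increase with $\kappa$ and cover the compact set $\Pi$. So we can fix $\kappa$ and $\delta>0$ such that $\overline v\ge\delta$ for all $\lambda$.

\emph{Step 4: an upper bound on the dual value.} Choose $\gamma>0$ with $\gamma L_0\le\delta$ and $\gamma L_1\le\delta$ on $\PP$. Let $P\in\PP$. If $\sum_{i\in I_\off}k_i(P_t)\ge-\gamma$, then by \eqref{normal},
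\[
\frac{f(d_0,P)}{L_0(P)}+\frac{f(d_1,P)}{L_1(P)}=\sum_{i\in I_\on}k_i(P_t)\le\gamma .
\]
So one of $d_0,d_1$ has cost at most $\delta/2$.

Now suppose that $\sum_{i\in I_\off}k_i(P_t)<-\gamma$. With the kernels $\bar P_1,\dots,\bar P_{t-1},P_t$, the second part of the cost has expectation below $-\lambda\gamma$ under the uniform policy, and hence under some non-randomized policy $d$. By \eqref{rankone}, its expectation under $(d,P)$ is below $-\lambda\gamma L_d(P)$. The functions $L_d$ are bounded away from zero, and the other two parts are bounded independently of $\lambda$. So $f(d,P)<0$ once $\lambda$ exceeds a threshold that does not depend on $P$.

For such $\lambda$ we have $\underline v\le\delta/2<\overline v$.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}

\begin{proof}
Theorem \ref{th-suff} shows that (ii) implies (i), and that (iii) implies (ii) for convex sets.

Suppose that (i) holds. Passing to the convex hulls preserves the blocks, Assumption \ref{ass} and $\overline v$, and it cannot decrease $\underline v$. So (i) holds for the convex hulls. Propositions \ref{pr-one} and \ref{pr-two} then give (iii).

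It remains to deduce (ii) from (i) and (iii). Fix the costs, let $(\pi^*,P^*)$ be a saddle point, and let $V$ be the optimal value function of the MDP with kernels $P^*$. Equation \eqref{dp1} holds at the states reached by $\pi^*$. Redefine $\pi^*$ at the other states so that it holds there too. By Assumption \ref{ass}(a), this does not change $f(\pi^*,\cdot)$.

Since nature cannot gain by changing $P_t^*$ alone, this kernel maximizes
\[
\sum_{s\in\s_t}\mu^{\pi^*,P^*}(s)\sum_a\pi^*(a|s)H(s,a,Q,V_{t+1})
\]
over $\PP_t$, and hence over $\conv\PP_t$. By (iii) it maximizes the sum over each block. Under Assumption \ref{ass}(a) the factors in \eqref{factor} can be taken positive, and \eqref{dp2} follows.
\end{proof}

\begin{remark}
Under Assumption \ref{ass}(a) the blocks can be found by linear algebra, as in the equivalence test for probabilistic automata \cite{tzeng}. Let $\mathcal U_t$ be the span of the matrices $(\mu^{\pi,P}(s)\mu^{\pi,P'}(s'))_{s,s'\in\s_t}$ over all $\pi,P,P'$. Two states are equivalent iff $U(s,s')=U(s',s)$ for all $U\in\mathcal U_t$.

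If $A(\pi,Q)$ is the state transition matrix of stage $t$, then $\mathcal U_{t+1}$ is spanned by the matrices $A(\pi,Q)^\top UA(\pi,Q')$. These are linear in $U$, affine in each of $Q$ and $Q'$, and quadratic in the decision rule of stage $t$. So it suffices to use a basis of $\mathcal U_t$, an affine basis of $\PP_t$, and an affine basis of the decision rules together with its pairwise midpoints. Given affine bases of the ambiguity sets, this takes polynomially many arithmetic operations. \hfill$\square$
\end{remark}

\section{Relation to the game formulation}\label{sec-game}

Equality of the static and game values for all costs calls for a finer product structure than duality does. The next statement is a counterpart of the results in \cite{gsw,ben}, for optimal values and one initial state. Its proof ends with the simultaneous solvability property of \cite{gsw}.

\begin{proposition}\label{pr-game}
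Under Assumption {\rm\ref{ass}(a)}, the equality $\overline v=W_1(s_1)$ holds for every cost function iff every $\conv\PP_t$ is $\mathrm s$-rectangular.
\end{proposition}

\begin{proof}
Neither value changes on passing to convex hulls, and they coincide for $\mathrm s$-rectangular sets by \cite[Corollary 3.1]{ls}.

Conversely, fix $t$ and arbitrary row functions $z_{sa}$ of this stage. Let $Q^s\in\PP_t$ maximize $\sum_az_{sa}$, and assign the cost $z_{sa}-z_{sa}(Q^s)$ to the row $(s,a)$. At each $s\in\s_t$, the uniform distribution on the actions and $Q^s$ form a saddle point of \eqref{game} with value zero. Hence $\overline v=W_1(s_1)=0$, and some $P$ gives the uniform policy a nonnegative cost. All states have positive probability and nonpositive expected cost. So $P_t$ maximizes $\sum_az_{sa}$ for all $s$ at once. Thus $\conv\PP_t$ has the same support function as the product of its state-wise projections, and the two sets are equal.
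\end{proof}

When the blocks are singletons, Theorem \ref{th-main} gives an exact converse of \cite[Theorem 3.3]{ls}, with no convexity assumption.

\begin{cor}\label{cor-conv}
Let Assumption {\rm\ref{ass}} hold and let all blocks of stages $1,\dots,T$ be singletons. Then strong duality holds in \eqref{static} for every cost function iff, for every cost function and every stage, the problems \eqref{game} have saddle points with a kernel common to all states.
\end{cor}

\begin{proof}
Sufficiency is the theorem of Li and Shapiro; see Remark \ref{rem-ls}. Conversely, Theorem \ref{th-main} and Proposition \ref{pr-game} show that $\underline v$ equals the primal game value for every cost.

Fix a cost with game values $W$, and a stage $t$. Consider the new cost given at stage $t$ by $g_{sa}(Q):=H(s,a,Q,W_{t+1})-W_t(s)$. Its game value is zero, so some $P\in\PP$ gives every policy a nonnegative cost. By \eqref{game}, $\min_ag_{sa}(P_t)\le0$ for all $s\in\s_t$. The policy that is uniform before stage $t$ and minimizes at stage $t$ shows that all these minima are zero. Hence $P_t$, together with a minimizer in \eqref{game}, is a saddle point for every $s$.
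\end{proof}

\begin{cor}
Let Assumption {\rm\ref{ass}} hold and let the sets $\PP_t$ be convex. Suppose that $\PP_1,\dots,\PP_{T-1}$ have nonempty interior relative to the sets of all kernels. Then strong duality holds for every cost function iff all sets $\PP_t$ are $\mathrm s$-rectangular. Otherwise it fails on a nonempty open set of costs.
\end{cor}

\begin{proof}
Fix a policy and the kernels before a stage $t<T$. The law of $s_{t+1}$ is an affine function of $P_t$, which maps the set of all kernels onto the simplex. The image of $\PP_t$ therefore has nonempty relative interior, and no ratio of two coordinates is constant on it. So the blocks are singletons and Theorem \ref{th-main} applies. The last assertion holds because $\overline v$ and $\underline v$ are continuous in the costs.
\end{proof}

For example, let $T\ge2$, with at least two states at every stage after the first and at least two actions at every state. If the sets $\PP_t$ are Euclidean balls inside the sets of positive kernels, then some cost has a duality gap, however small the positive radii are.

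\section{Conclusions}

For convex ambiguity sets satisfying Assumption \ref{ass}, the static formulation is equivalent to the game for all costs exactly under $\mathrm s$-rectangularity. It has strong duality for all costs exactly under block rectangularity. Coupling between states thus creates a gap precisely when nature can also change the relative probabilities of the coupled states.

The converse concerns Markovian policies, as in the static formulation of \cite{ls}, and it uses costs that depend on the next state. Theorem \ref{th-suff} remains valid for costs of the form $c_t(s,a)$ and for models in which nature can make states unreachable, but we do not have a necessary condition in those two settings.

\end{document}
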